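# THE BIAS OF BURG ESTIMATORS IN AUTOREGRESSIONS OF NEARLY LINEAR ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias of the Burg estimator is derived for autoregressions whose order $p$ may be as large as $cn/\log n$, where $n$ is the series length and $c$ is a positive constant. For a class of short-memory linear processes, which need be neither Gaussian nor autoregressive, the Burg and least squares estimators have the same explicit leading bias, whether the mean is known or estimated. Summed in absolute value over the $p$ coefficients, the bias has order $p/n$ and the remainder is $O(p^2/n^2)$. This remainder is sharp, since for Gaussian white noise the two biases differ asymptotically by $p^2/(4n^2)$. Earlier comparisons of the two biases hold $p$ fixed.

## 1. INTRODUCTION AND SUMMARY

Zhang and McLeod (2004) showed by computer algebra that the Burg and least squares estimators have the same bias to order $1/n$ in Gaussian AR(1) and AR(2) models. The published version of their paper (Zhang and McLeod, 2006) also covers AR(3). The agreement had been seen in simulations by Tjøstheim and Paulsen (1983). The strongest earlier result known to us is in a working paper of Hainz (1994), who established it for every fixed order, even when the model is misspecified. For a correctly specified model the common bias is given in closed form by Shaman and Stine (1988).

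In autoregressive spectral estimation the order $p$ increases with $n$ (Berk, 1974). The Burg recursion then passes through many nonlinear stages, each using a different stretch of the data, and a fixed-order expansion does not say how their errors accumulate. We prove that, with the same explicit coefficients $b_j$, both estimators satisfy

$$
\sum_{j=1}^p\Big|E(\hat\phi_j-\phi_j)-\frac{b_j}{n}\Big|\le C\,\frac{p^2}{n^2}
\qquad\text{for all } 1\le p\le \frac{cn}{\log n}.
$$

This is Theorem 5, which also bounds the $j$th term by $Cp^2/(jn^2)$. Since the estimators require $p<n$, the range of $p$ is the largest possible apart from the logarithmic factor. The expectations are those of the estimators themselves, without truncation and without any assumption on the moments of an inverse sample covariance matrix. We have not found such a bound in the literature even for least squares. A corollary gives a simple limiting form of the bias as $p\to\infty$. Theorem 6 identifies the term at which the two biases separate for white noise.

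As in Zhang and McLeod (2004), we expand the estimators in powers of autocovariance estimators. Here about $\log n$ terms are needed, with bounds that are uniform in $p$. Section 2 gives the required moments, Section 3 justifies the expansion, and Section 4 applies it.

## 2. MOMENTS OF THE AUTOCOVARIANCE ESTIMATORS

The observations are $z_t=\mu+x_t$, $t=1,\dots,n$, where

$$x_t=\sum_{j=-\infty}^{\infty}\psi_je_{t-j}$$

and the $e_t$ are independent and identically distributed with mean zero and variance one. Let $\gamma_h$ be the autocovariances, $\kappa_m$ the partial autocorrelations, and $f(\lambda)=\sum_h\gamma_he^{ih\lambda}$. We write $\oint$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\lambda$. Fix a constant $K$.

**Condition A.** The $e_t$ have a density bounded by $K$, and

$$E\exp(|e_t|/K)\le K,\qquad \sum_j|\psi_j|\le K,\qquad f\ge 1/K,\qquad \sum_{m\ge1}|\kappa_m|\le K .$$

**Condition B.** Condition A holds, $\sum_j|j\psi_j|\le K$ and $\sum_m m|\kappa_m|\le K$.

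Baxter's theorem (Baxter, 1961; Simon, 2005, §5.2) states that, when $f>0$, summability of $|\gamma_h|$ implies that of $|\kappa_m|$, and summability of $|h\gamma_h|$ implies that of $m|\kappa_m|$. Thus every Gaussian process with absolutely summable $\psi_j$ and positive spectral density satisfies Condition A for some $K$. Every stationary invertible Gaussian ARMA process satisfies Condition B.

Condition A is assumed throughout. The letters $C$ and $c$ denote positive constants depending only on $K$, and $C$ may change from line to line. We always assume

$$n\ge3,\qquad 1\le p\le cn/\log n, \tag{1}$$

with $c$ sufficiently small. This forces $n$ and $n/p$ to be large. Put

$$\tau_n=\sum_j\min(|j|,n)\,|\psi_j| .$$

Then $\tau_n=o(n)$ for a fixed process, and $\tau_n\le K$ under Condition B. To treat the two conditions together, set $\iota=1$ when Condition B is assumed and $\iota=0$ otherwise.

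Let $\delta=0$ if the mean is known and $\delta=1$ if it is estimated by the sample mean. The centred data are $\tilde x_t=x_t-\delta\bar x$. For an index $a=(m,i,j)$ with $1\le m\le p$ and $0\le i,j\le m$, define

$$y_a=\frac1{n-m}\sum_{t=m+1}^n\tilde x_{t-i}\tilde x_{t-j}-\gamma_{i-j}.$$

The *lag* of $a$ is $\ell(a)=|i-j|$.

For a nonnegative function $M$ of $h\in\{0,\dots,p\}^r$ and signs $\varepsilon\in\{-1,1\}^r$, let $M^\varepsilon(s)=\sum_{h:\,\varepsilon\cdot h=s}M(h)$. The *size* of $M$ is

$$|M|=\sum_hM(h)+\iota\max_{\varepsilon,s}|s|M^\varepsilon(s). \tag{2}$$

Since $|s+s'|\le|s|+|s'|$, the product of functions of disjoint sets of variables satisfies $|M\otimes M'|\le|M||M'|$.

**Theorem 1.** Let $M_r(h)$ be the maximum of $|E(y_{a_1}\cdots y_{a_r})|$ over indices with lags $h_1,\dots,h_r$. If $r(p+r)\le n$, then

$$|M_r|\le C^r\{r(p+r)/n\}^{\lceil r/2\rceil}. \tag{3}$$

*Proof.* Write $y_a=y_a^0+\delta\eta_a$, where $y_a^0$ is the known-mean version and

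$$\eta_a=\bar x^2-\bar x(\bar x_I+\bar x_{I'}). \tag{4}$$

Here $\bar x_I$ and $\bar x_{I'}$ are averages over intervals of $n-m$ points. If $\ell(a)=h$, then $y_a+\gamma_h$ is a quadratic form in $x_1,\dots,x_n$ in which the coefficient of $x_sx_t$ may be taken to have modulus at most

$$2n^{-1}1\{t-s=h\}+5n^{-2}. \tag{5}$$

Call these two terms *short* and *long*.

Define $\mathcal C_k(h)$ like $M_k(h)$, with the joint cumulant in place of the moment. Since $|Ey_a|\le C/n$, we have $|\mathcal C_1|\le Cp/n$.

Let $k\ge2$. Expanding each $x_t$ in the innovations gives cumulants of $k$ products $e_{s_i-j_i}e_{t_i-j_i'}$. We call the $j_i,j_i'$ the shifts. By the formula of Leonov and Shiryaev (1959), each such cumulant is a sum over the indecomposable partitions of the $2k$ factors. A partition contributes only if the innovation indices agree within each block, and it then contributes $\prod_S\chi_{|S|}$. Here $S$ runs over the blocks and $\chi_l$ is the $l$th cumulant of $e_t$. We have $\chi_1=0$, and the exponential moment gives $|\chi_l|\le C^ll!$.

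Regard the $\nu\le k$ blocks as vertices and the $k$ products as edges. Indecomposability means that this multigraph is connected. Fix the partition, the shifts, the choice of a term of (5) for each edge, and a rooted spanning tree. Now sum over the vertex indices and the lags.

- The root index has at most $n$ values.
- A short tree edge has $p+1$ possible lags, each of which determines the next vertex index. A long tree edge has $p+1$ possible lags and at most $n$ possible next indices. Either contributes at most $Cp/n$.
- A short edge outside the tree has its lag determined and contributes at most $2/n$. A long edge outside the tree contributes at most $5(p+1)/n^2$.

The total is at most

$$C^kp^{\nu-1}n^{1-k}. \tag{6}$$

Summing over the shifts, with the weights $|\psi_j|$, costs a factor $K^{2k}$.

When $\iota=1$ we must also impose $\varepsilon\cdot h=s$ and multiply by $|s|\le kp$. If some edge is long, the constraint determines its lag and saves a factor $p+1$. If all edges are short, then

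$$\varepsilon\cdot h=\sum_S c_Sv_S+\sum_i\varepsilon_i(j_i'-j_i),$$

where the $v_S$ are the vertex indices and the integers $c_S$ sum to zero. If some $c_S\ne0$, the constraint determines one tree lag from the others, which again saves $p+1$. If all $c_S=0$, then $|s|\le\sum_i(|j_i|+|j_i'|)$, and Condition B controls the sum over the shifts. Thus (6), with a larger $C$, bounds the contribution to both parts of (2).

The sum of $\prod_S|S|!$ over the partitions of $N$ objects into $\nu$ blocks is

$$\binom{N-1}{\nu-1}\frac{N!}{\nu!}\le 2^N\frac{N!}{\nu!}. \tag{7}$$

Using $(2k)!\le4^k(k!)^2$ and $k!/\nu!\le k^{k-\nu}$, we obtain

$$|\mathcal C_k|\le C^kn^{1-k}\sum_{\nu=1}^k\frac{(2k)!}{\nu!}p^{\nu-1}\le C^kk!\Big(\frac{p+k}{n}\Big)^{k-1}.$$

Finally express the $r$th moment in cumulants, and put $\theta=(p+r)/n$. A partition with exactly $\nu$ blocks of size at least two contributes size at most $C^r\theta^{r-\nu}\prod_S|S|!$. By (7), the sum of $\prod_S|S|!$ over these partitions is at most $4^rr^{r-\nu}$. Hence $|M_r|\le C^r\sum_{0\le\nu\le r/2}(r\theta)^{r-\nu}$, which gives (3). ∎

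The next theorem is a version of the formula of Bartlett (1946) with an error bound summed over the lags. Let

$$V_{hh'}=2\oint f^2\cos(h\lambda)\cos(h'\lambda)+\chi_4\gamma_h\gamma_{h'}.$$

**Theorem 2.** There are functions $M'$ and $M''$, each of size at most $Cp(p+\tau_n)/n^2$, such that for all indices $a,a'$ with lags $h,h'$,

$$|Ey_a+\delta f(0)/n|\le M'(h),\qquad |E(y_ay_{a'})-V_{hh'}/n|\le M''(h,h').$$

*Proof.* Let $I,I'\subset[1,n]$ be intervals of at least $n-p$ integers. The number of pairs $s\in I$, $t\in I'$ with $t-s=d$ lies between $n-|d|-2p$ and $n$. So, for any summable $g$,

$$\Big|\frac1{|I||I'|}\sum_{s\in I,\,t\in I'}g(t-s)-\frac1n\sum_dg(d)\Big|\le\frac C{n^2}\sum_d\{p+\min(|d|,n)\}|g(d)|. \tag{8}$$

Applying this with $g(d)=\gamma_d$ to the three terms of (4) proves the first assertion, with $M'(h)=C(p+\tau_n)/n^2$.

For the second, the product $Ey_a\,Ey_{a'}$ contributes size at most $Cp^2/n^2$. So do the covariances involving $\eta_a$ or $\eta_{a'}$. These correspond to graphs with $k=2$ and a long edge. That edge can be left outside the spanning tree, which improves (6) by a factor $Cp/n$.

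For ${\rm Cov}(y_a^0,y_{a'}^0)$, apply (8) to

$$g(d)={\rm Cov}(x_0x_h,x_dx_{d+h'})=\gamma_d\gamma_{d+h'-h}+\gamma_{d+h'}\gamma_{d-h}+\chi_4\sum_v\psi_v\psi_{v+h}\psi_{v+d}\psi_{v+d+h'},$$

whose sum over $d$ is $V_{hh'}$. With $G(s)=\sum_d|\gamma_d\gamma_{d+s}|$, the function $\sum_d|g(d)|$ is at most $G(h-h')+G(h+h')$ plus a function with bounded sum over $h,h'$. Its size is at most $Cp$, because $\sum_s(1+|s|)^\iota G(s)\le C$.

Using $|d|\le|d+h'|+|d-h|$ in the second term of $g$ and $|d|\le|v|+|v+d|$ in the third, we also get

$$\sum_{h,h',d}\min(|d|,n)|g(d)|\le Cp\tau_n .$$

When $\iota=1$, the second part of (2) for this term is at most $2p\cdot Cp\tau_n\le Cp^2$. Substitution in (8) completes the proof. ∎

## 3. EXPANSION OF ESTIMATORS DEFINED BY POLYNOMIAL EQUATIONS

In the equations defining our estimators, the lag of each output is approximately a signed sum of the lags of the inputs. We use a norm that records this property.

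A *lagged space* is a finite-dimensional real coordinate space in which each coordinate $a$ has a lag $\ell(a)\in\{0,\dots,p\}$. Let $P$ be an $r$-linear map between lagged spaces, with coefficients $P(a;a_1,\dots,a_r)$. The case $r=0$ is a constant vector. A *majorant* of $P$ is an even function $W\ge0$ on the integers such that, for all $a$ and $h$,

$$\sum_{\ell(a_1)=h_1,\dots,\ell(a_r)=h_r}|P(a;a_1,\dots,a_r)|\le\sum_{\varepsilon\in\{-1,1\}^r}W(\ell(a)+\varepsilon\cdot h). \tag{9}$$

Define

$$\|P\|=\inf_W\,2\sum_d(1+|d|)^\iota W(d).$$

This is subadditive, and coordinate projections and inclusions have norm at most 2. For $\xi\in\mathbb R^p$, whose $j$th coordinate is given lag $j$, put

$$|\xi|_*=\sum_j|\xi_j|+\iota\max_j j|\xi_j|.$$

**Lemma.** (i) Substituting a multilinear map $Q$ into one argument of $P$ gives a map of norm at most $\|P\|\|Q\|$.

(ii) Suppose that $P$ takes values in $\mathbb R^p$ and that $|\mathcal M(a_1,\dots,a_r)|\le M(\ell(a_1),\dots,\ell(a_r))$. Then the vector with coordinates $\xi_j=\sum P(j;a_1,\dots,a_r)\mathcal M(a_1,\dots,a_r)$ satisfies $|\xi|_*\le2^r\|P\||M|$.

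*Proof.* (i) Let $W,W'$ be majorants of $P,Q$. The right side of (9) for $Q$ is an even function of the intermediate lag. Summation over that lag and its sign is therefore bounded by twice a summation over all integers. Hence $2W*W'$ is a majorant of the composite map. The weight $(1+|d|)^\iota$ is submultiplicative, and (i) follows.

(ii) By (9), $|\xi_j|\le\sum_\varepsilon\sum_sW(j+s)M^\varepsilon(s)$. Sum over $j$ for the first part of $|\xi|_*$, and use $j\le|j+s|+|s|$ for the second. ∎

Consider an equation

$$u=\Phi(u,y) \tag{10}$$

for $u$ in a lagged space of dimension at most $n^2$. Call it *regular* if $\Phi=\sum\Phi_{ij}$, where $\Phi_{ij}$ is a nonrandom multilinear map of norm at most $C$, evaluated at $i$ copies of $u$ and $j$ copies of $y$, and the sum is over $1\le i+j\le4$ with $(i,j)\ne(1,0)$.

Equating degrees gives a unique formal solution $u=\sum_{r\ge1}P_r(y)$. Here $P_r$ is $r$-linear and $P_r(y)$ abbreviates $P_r(y,\dots,y)$.

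**Theorem 3.** Suppose that (10) is regular and almost surely has exactly one real solution $\hat u$. Suppose also that $p$ of its coordinates, with lags $1,\dots,p$, have second moments at most $n^C$. Then $\|P_r\|\le C^r$ and, on those coordinates,

$$\Big|E\hat u-\sum_{r=1}^{2k}EP_r(y)\Big|_*\le C(p/n)^{k+1},\qquad k=1,2. \tag{11}$$

*Proof.* We use Cauchy's method of majorants. By the implicit function theorem, the scalar equation $g=C\sum g^it^j$, summed over the same pairs $(i,j)$, has an analytic solution $g(t)$ with $g(0)=0$. By part (i) of the Lemma and induction, its $r$th Taylor coefficient bounds $\|P_r\|$. Thus $\|P_r\|\le C^r$.

Let $s$ be a large constant, to be chosen below, and let $R=\lceil(8s+20)\log n\rceil$. Put

$$u_R=\sum_{r\le R}P_r(y),\qquad \rho=\Phi(u_R,y)-u_R,\qquad J=\partial_u\Phi(u_R,y).$$

The matrix $J$ is a polynomial in $y$ of degree at most $3R$ with no constant term. Let $X$ be the part of degree at most $R$ of the formal series $\sum_{k\ge0}J^k$, and let $\Delta=I-(I-J)X$. Both $\rho$ and $\Delta$ contain only degrees $R+1,\dots,4R$.

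Regard a matrix as a multilinear map with one extra argument. The norms of the homogeneous parts of $\rho$ are dominated by the coefficients of $g$. Those of $J$ are dominated by the coefficients of $g_1=C\sum ig^{i-1}t^j$, which vanishes at zero. Those of $X-I$ and $\Delta$ are dominated by the coefficients of $g_1/(1-g_1)$. So each part of degree $r\ge1$ has norm at most $C^r$.

For a single entry of such a part, (9) shows that the moduli of the coefficients with prescribed lags sum to at most $C^r$. By Theorem 1, for $r\le4R$ the mean square of the entry is at most

$$C^{2r}|M_{2r}|\le\{CR(p+R)/n\}^r\le e^{-2r},$$

provided that $c$ in (1) is small enough, given $s$.

The entries of $y,u_R,X$ therefore have $L^2$ norms at most 2, and those of $\rho,\Delta$ have $L^2$ norms at most $e^{-R}$. There are at most $Cn^4$ entries in all. By Chebyshev's inequality, outside an event of probability $Cn^{4-2s}$ the former are bounded by $n^s$ and the latter by $n^se^{-R}$.

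Outside that event, the Taylor remainder $Q(v)=\Phi(u_R+v,y)-\Phi(u_R,y)-Jv$ satisfies $|Q(v)|_\infty\le Cn^{4+2s}|v|_\infty^2$ for $|v|_\infty\le1$. If $|\xi|_\infty\le e^{-R/2}$, then $|X\xi|_\infty\le n^{2+s}e^{-R/2}\le n^{-8}$ and

$$|\rho+\Delta\xi+Q(X\xi)|_\infty\le Cn^{8+4s}e^{-R}\le e^{-R/2}.$$

By Brouwer's theorem, some such $\xi$ satisfies $\xi=\rho+\Delta\xi+Q(X\xi)$. This says exactly that $u_R+X\xi$ solves (10). By uniqueness, $|\hat u-u_R|_\infty\le n^{-8}$.

On the exceptional event use the Cauchy–Schwarz inequality. For each of the $p$ specified coordinates this gives

$$E|\hat u_j-(u_R)_j|\le n^{-8}+Cn^{C+2-s}\le n^{-4},$$

where $s$ is chosen using only the exponent in the assumed second-moment bound.

It remains to bound the higher terms of $Eu_R$. By part (ii) of the Lemma and Theorem 1,

$$\sum_{r=2k+1}^R|EP_r(y)|_*\le\Big(\frac pn\Big)^{k+1}\sum_{r\ge2k+1}C^r(2r^2)^{k+1}\Big\{\frac{R(p+R)}n\Big\}^{\lceil r/2\rceil-k-1}.$$

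The last series is bounded when $c$ is small. ∎

The hypotheses of uniqueness and of polynomially bounded second moments will follow from the next theorem. Findley and Wei (2002) and Ing and Wei (2003) bound inverse moments by combining a covering with small-ball estimates. We use the same plan, but first localize in frequency to keep the covering small when $p$ is large.

Let $B$ be the backshift operator and $q=p+1$. Define

$$Z=\inf_F\max_{q<t\le n}|F(B)x_t|,$$

where $F$ ranges over complex polynomials of degree at most $q$ with $\max_{|\zeta|=1}|F(\zeta)|=1$.

**Theorem 4.** $EZ^{-4}\le n^C$.

*Proof.* Fix an integer $L\ge\log n$. Put $L_0=\min(L,q)$ and $d=\lceil q/L\rceil$, so that $d\le2q/L_0$.

Bernstein's inequality gives $|F'|\le q$ on the closed unit disc. Hence $|F(\omega)|\ge1/2$ at one of $7q$ equally spaced points $\omega$ of the unit circle. Fix $\omega$ and consider the polynomials $F$ with this property. Put

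$$H(\zeta)=\Big\{d^{-1}\sum_{i=0}^{d-1}(\zeta/\omega)^i\Big\}^L,\qquad G=HF.$$

The degree of $H$ is less than $q$, and the moduli of its coefficients sum to one.

*A single polynomial.* Let $\mathcal I$ be the arc $\{\omega e^{i\lambda}:|\lambda|\le\pi/d\}$. On it, $|H|\ge(2/\pi)^L$. With $\varrho=1-1/(4q)$ we have $|F(\varrho\omega)|\ge1/4$. The Poisson kernel for the point $\varrho\omega$ is at least $(1-\varrho)/\{(1-\varrho)^2+\pi^2/d^2\}$ on $\mathcal I$. Since $\log|F|$ is subharmonic and nonpositive in the disc, its average over $\mathcal I$ is at least

$$-\{d/(4q)+4\pi^2q/d\}\log4\ge-CL.$$

The average of $\log|G|$ over $\mathcal I$ is therefore also at least $-CL$.

Sample $G(B)x_t$ at those times $t=2q+1,2q+1+d,\dots$ which do not exceed $n$. This gives $k\ge n/(2d)\ge nL_0/(4q)$ values. Let $\Sigma$ be their Hermitian covariance matrix. In the aliasing formula for the spectral density of the sampled series, retain only the term from $\mathcal I$. The mean logarithm of that density is then seen to be at least $-\log(Kd)-CL\ge-CL$. The Szegő–Kolmogorov formula for the prediction variance gives $\det\Sigma\ge e^{-CLk}$.

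Rudelson and Vershynin (2015, Theorem 1.1) show that, if a random vector has independent coordinates with densities bounded by $K$, its orthogonal projection on any $l$-dimensional subspace has density at most $(CK)^l$. Let $x'$ be an independent copy of $x$. The sampled values of $G(B)(x_t+ix_t')$ form a linear image of the innovations in $\mathbb R^{2k}$, with Gram determinant $(\det\Sigma)^2$. Their density is thus at most $C^{k}/\det\Sigma$. To apply the cited result to the infinite sum, retain enough innovations to give half this determinant and condition on the rest.

If the sampled values for both $x$ and $x'$ are bounded by $\eta$, those for $x+ix'$ are bounded by $2\eta$. Independence now gives, for a constant $C_0$ and every $\eta>0$,

$$\Pr\Big(\max_{2q<t\le n}|G(B)x_t|\le\eta\Big)\le(e^{C_0L}\eta)^k. \tag{12}$$

*A covering.* Put $C_1=C_0+4$. We claim that the polynomials $G$ can be divided into at most $\exp(CLL_0)$ classes, each of diameter at most $3e^{-C_1L}$ in the supremum norm on the circle.

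If $L\ge q$, it suffices to round the $q+1$ coefficients of $F$. Suppose that $L<q$. For $|\lambda|\le\pi$ we have $|H(\omega e^{i\lambda})|\le\{\pi/(d|\lambda|)\}^L$, so $|G|\le e^{-C_1L}$ unless $|\lambda|\le\pi e^{C_1}/d$. On this remaining arc, Bernstein's inequality bounds the $l$th Taylor term of $\lambda\mapsto F(\omega e^{i\lambda})$, and also the remainder after $l$ terms, by $(\pi e^{C_1}L)^l/l!$. Thus $CL$ terms, each bounded by $e^{CL}$, approximate $F$ there to within $e^{-C_1L}$. Rounding their coefficients proves the claim.

Choose one representative from each class, for each $\omega$. Write $\|x\|^2=\sum_{t=1}^nx_t^2$. If $Z<e^{-C_1L}$ and $\|x\|\le e^L$, then by the Parseval and Cauchy–Schwarz relations some representative satisfies

$$\max_{2q<t\le n}|G(B)x_t|\le4e^{-(C_1-1)L}.$$

By (12), this has probability at most $7q\exp(CLL_0-Lk)$. That is at most $e^{-5C_1L}$, because $n/q$ is large.

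Markov's inequality, applied to a fixed high moment, gives $\Pr(\|x\|>e^L)\le Ce^{-5C_1L}$. Hence $\Pr(Z<e^{-C_1L})\le Ce^{-5C_1L}$ for every integer $L\ge\log n$. Summation over $L$ proves the theorem. ∎

## 4. BIAS OF BURG ESTIMATORS IN AR(p)

Let $\mathcal R_mA(\zeta)=\zeta^mA(1/\zeta)$. The prediction error polynomials $\alpha_m(\zeta)=\sum_j\alpha_{m,j}\zeta^j$ of the process satisfy the Durbin–Levinson recursion

$$\alpha_0=1,\qquad \alpha_m=\alpha_{m-1}-\kappa_m\mathcal R_m\alpha_{m-1}.$$

Their error variances $\sigma_m^2$ are at least $1/K$. The parameters to be estimated are $\phi_j=-\alpha_{p,j}$, $j=1,\dots,p$. These are the true coefficients if the process is AR($p$), and the coefficients of the best linear predictor in general.

Define a bilinear form on real polynomials of degree at most $m$ by $\langle\zeta^i,\zeta^j\rangle_m=\gamma_{i-j}+y_{m,i,j}$. The Burg recursion starts from $A_0=1$ and sets

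$$\hat\kappa_mD_m=N_m,\qquad A_m=A_{m-1}-\hat\kappa_m\mathcal R_mA_{m-1}, \tag{13}$$

where

$$N_m=\langle A_{m-1},\mathcal R_mA_{m-1}\rangle_m,$$

$$D_m=\tfrac12\langle A_{m-1},A_{m-1}\rangle_m+\tfrac12\langle\mathcal R_mA_{m-1},\mathcal R_mA_{m-1}\rangle_m .$$

The Burg estimator is $\hat\phi^{\rm B}_j=-A_{p,j}$. The least squares estimator $\hat\phi^{\rm LS}$ is obtained in the same way from the minimizer of $\langle A,A\rangle_p$ subject to $A(0)=1$.

Let $\Gamma=(\gamma_{i-j})_{i,j=1}^p$. With $\zeta=e^{i\lambda}$, define $b\in\mathbb R^p$ by

$$(\Gamma b)_j=-\delta f(0)\alpha_p(1)-\sum_{m=1}^p\sigma_{m-1}^{-2}\oint\zeta^jf^2\big(|\alpha_{m-1}|^2\,\overline{\alpha_p}+\zeta^{-2m}\alpha_{m-1}^2\alpha_p\big). \tag{14}$$

This vector depends on neither $n$ nor the distribution of the innovations.

**Theorem 5.** Assume Condition A and (1), and let $\hat\phi$ be either $\hat\phi^{\rm B}$ or $\hat\phi^{\rm LS}$. For $\delta=0$ and for $\delta=1$,

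$$\sum_{j=1}^p\Big|E(\hat\phi_j-\phi_j)-\frac{b_j}n\Big|\le C\,\frac{p(p+\tau_n)}{n^2}. \tag{15}$$

Under Condition B the right side is at most $Cp^2/n^2$, and in addition

$$\Big|E(\hat\phi_j-\phi_j)-\frac{b_j}n\Big|\le C\,\frac{p^2}{jn^2},\qquad j=1,\dots,p. \tag{16}$$

In particular, the Burg partial autocorrelation $\hat\kappa_p$ then has bias $b_p/n+O(p/n^2)$.

*Proof.* We verify the hypotheses of Theorem 3 for each estimator, and then evaluate the first two terms of the expansion.

*Uniqueness and second moments.* Let $A$ have degree at most $p$, and put $F=(1-\zeta)A$. Then $F(B)x_t=F(B)\tilde x_t$, and the coefficients of $A$ are partial sums of those of $F$. Each coefficient of $A$ therefore has modulus at most

$$2qZ^{-1}\max_{p<t\le n}|A(B)\tilde x_t|. \tag{17}$$

By Theorem 4, $Z>0$ almost surely. So $\langle\cdot,\cdot\rangle_p$ is positive definite, every $D_m$ is positive, and both estimators are uniquely determined by their equations.

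For both estimators the forward residual sum of squares is at most $2\|x\|^2$. For least squares, compare with $A=1$. For Burg, the sum of squared forward and backward residuals does not increase from one stage to the next. Now (17), Theorem 4 and the Cauchy–Schwarz inequality give $E\hat\phi_j^2\le n^C$.

*A majorant for the Durbin–Levinson recursion.* For a finite set $S=\{s_1>s_2>\cdots\}$ of positive integers, let $d(S)=s_1-s_2+\cdots$, with $d(\emptyset)=0$. Put

$$w(d)=\sum_{S:\,d(S)=|d|}\ \prod_{i\in S}|\kappa_i|.$$

Since $1+d(S)\le\prod_{i\in S}(1+i)$, we have $\sum_d(1+|d|)^\iota w(d)\le2e^{2K}$.

Let $\mathcal T_{m,l}=(I-\kappa_m\mathcal R_m)\cdots(I-\kappa_{l+1}\mathcal R_{l+1})$, with $\mathcal T_{m,m}=I$. The product of the reversals indexed by $S$ sends $\zeta^j$ to $\zeta^{d(S)+(-1)^{|S|}j}$. Hence, writing $[\zeta^i]$ for the coefficient of $\zeta^i$,

$$\big|[\zeta^i]\mathcal T_{m,l}\zeta^j\big|\le w(i-j)+w(i+j),\qquad|\alpha_{m,j}|\le w(j). \tag{18}$$

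Give $\alpha_{m,j}$ lag $j$, give $\kappa_m$ lag $m$, and regard $(\gamma_{i-j})_{m,i,j}$ as a vector in the same space as $y$. These three constant vectors have norms at most $C$.

*The least squares equation is regular.* The polynomials $\mathcal R_m\alpha_{m-1}$, $1\le m\le p$, form an orthogonal basis of the span of $\zeta,\dots,\zeta^p$ for the population covariance. Their squared norms are $\sigma_{m-1}^2$. Therefore

$$(\Gamma^{-1})_{ij}=\sum_{m=\max(i,j)}^p\sigma_{m-1}^{-2}\alpha_{m-1,m-i}\alpha_{m-1,m-j},\qquad|(\Gamma^{-1})_{ij}|\le K(w*w)(i-j). \tag{19}$$

So $\|\Gamma^{-1}\|\le C$. With $u=\phi-\hat\phi^{\rm LS}$ and $u_0=0$, the normal equations are

$$u=-\Gamma^{-1}\Big(\sum_{i=0}^py_{p,j,i}(\alpha_{p,i}+u_i)\Big)_{j=1}^p.$$

In the bilinear expression in parentheses, given input lags contribute at most one term, and the output lag is a signed sum of those lags. It thus has the majorant $1\{d=0\}$. Regularity follows from the Lemma.

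*The Burg equation is regular.* Take as unknowns $v_m=\hat\kappa_m-\kappa_m$, with lag $m$, and the coefficients $U_{m,j}$ of $U_m=A_m-\alpha_m$, with lag $j$, for $1\le j\le m\le p$. We have

$$N_m=\sum_{i,j=0}^{m-1}A_{m-1,i}A_{m-1,j}(\gamma_{m-i-j}+y_{m,i,m-j}),$$

$$D_m=\sum_{i,j=0}^{m-1}A_{m-1,i}A_{m-1,j}(\gamma_{i-j}+\tfrac12y_{m,i,j}+\tfrac12y_{m,m-i,m-j}).$$

Give $N_m$ lag $m$ and $D_m$ lag 0. As trilinear maps of $(A,A,\gamma+y)$, both have the majorant $1\{d=0\}$. So does the product map $(\hat\kappa,D)\mapsto(\hat\kappa_mD_m)_m$, with output lag $m$. By the Lemma,

$$\Psi_m(v,U,y)=v_m+\sigma_{m-1}^{-2}\{N_m-(\kappa_m+v_m)D_m\}$$

defines a polynomial map of degree at most four whose multilinear parts have norms at most $C$.

At $U=0$, $y=0$ we have $N_m=\kappa_m\sigma_{m-1}^2$ and $D_m=\sigma_{m-1}^2$. So $\Psi$ has no constant term and no term linear in $v$ alone. Both $U_{m-1}$ and $\mathcal R_mU_{m-1}$ lie in the span of $\zeta,\dots,\zeta^{m-1}$, which is orthogonal to both $\alpha_{m-1}$ and $\mathcal R_m\alpha_{m-1}$ for the population covariance. So $\Psi$ has no term linear in $U$ alone either.

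The second equation of (13) reads

$$U_m=(I-\kappa_m\mathcal R_m)U_{m-1}-v_m\mathcal R_mA_{m-1}.$$

It is equivalent to $U=\Lambda(v,\alpha+U)$, where

$$\Lambda(v,A)_m=-\sum_{l=1}^mv_l\,\mathcal T_{m,l}\mathcal R_lA_{l-1}.$$

For the output coordinate $(m,i)$ and input lags $(l,j)$, this bilinear map has at most one coefficient. By (18) its modulus is at most $w(i-l+j)+w(i+l-j)$. Thus $w$ is a majorant of $\Lambda$. The recursion (13) is equivalent to the system

$$v=\Psi(v,U,y),\qquad U=\Lambda(\Psi(v,U,y),\alpha)+\Lambda(v,U),$$

and this system is regular.

*The first two terms.* Theorem 3 now applies to both estimators. Let $\Pi_r(y)$ be the term of degree $r$ in the formal expansion of $\hat\phi-\phi$.

For $t=(t_0,\dots,t_p)$, let $y[t]$ have coordinates $t_{\ell(a)}$. When $y=y[t]$ and $t$ is small, (13) is the Durbin–Levinson recursion for the autocovariances $\gamma_h+t_h$, and the normal equations are the corresponding Yule–Walker equations. The solutions are analytic in $t$, so their Taylor series are the formal solutions. For both estimators, therefore,

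$$\Pi_r(y[t])=(-\Gamma^{-1}T)^{r-1}\Gamma^{-1}g,\qquad T=(t_{|i-j|})_{i,j=1}^p,\quad g_j=\sum_{i=0}^pt_{|j-i|}\alpha_{p,i}. \tag{20}$$

Let $t^\lambda_h=\cos(h\lambda)$. By (11), Theorem 2 and part (ii) of the Lemma, $E(\hat\phi-\phi)$ is within $Cp(p+\tau_n)/n^2$, in the norm $|\cdot|_*$, of

$$\frac1n\Big\{-\delta f(0)\Pi_1(y[t^0])+2\oint f^2\,\Pi_2(y[t^\lambda])+\chi_4\Pi_2(y[\gamma])\Big\}. \tag{21}$$

The last term vanishes, because $g=0$ when $t=\gamma$. In the first term, $g_j=\alpha_p(1)$.

For the middle term let $\mathbf z=(\zeta,\dots,\zeta^p)^{\mathsf T}$. Then $T={\rm Re}(\mathbf z\mathbf z^*)$ and $g={\rm Re}(\mathbf z\,\overline{\alpha_p})$, so

$$2T\Gamma^{-1}g={\rm Re}\big[\mathbf z\{(\mathbf z^*\Gamma^{-1}\mathbf z)\overline{\alpha_p}+(\mathbf z^*\Gamma^{-1}\bar{\mathbf z})\alpha_p\}\big].$$

By (19),

$$\mathbf z^*\Gamma^{-1}\mathbf z=\sum_{m=1}^p\sigma_{m-1}^{-2}|\alpha_{m-1}|^2,\qquad\mathbf z^*\Gamma^{-1}\bar{\mathbf z}=\sum_{m=1}^p\sigma_{m-1}^{-2}\zeta^{-2m}\alpha_{m-1}^2.$$

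The integrals in (14) are real, so (21) equals $b/n$. Taking $\iota=0$ gives (15), and taking $\iota=1$ gives (16). ∎

For a Gaussian AR($p$) process with $p$ fixed, $b$ is the limit of $n$ times the least squares bias. It therefore agrees with the formula of Shaman and Stine (1988), and Theorem 5 contains the results of Zhang and McLeod (2004, 2006).

For large $p$ the bias has a simpler form. Since $\sum|\kappa_m|<\infty$, the coefficients of $\alpha_m$ converge in $\ell^1$ to those of the infinite-order prediction error filter $\alpha_\infty$. This filter has no zeros in the closed unit disc, and $f=\sigma^2/|\alpha_\infty|^2$, where $\sigma^2=\lim\sigma_m^2$. Put

$$\beta_j=-\tfrac12\{\alpha_\infty(1)+(-1)^j\alpha_\infty(-1)\}-\delta\,\alpha_\infty(1).$$

**Corollary.** Fix a process satisfying Condition A, and let $p\to\infty$ subject to (1). Then both estimators satisfy

$$\frac1p\sum_{j=1}^p\big|nE(\hat\phi_j-\phi_j)-\beta_j\big|\to0 .$$

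Consequently $\sum_j|E(\hat\phi_j-\phi_j)|$ has exact order $p/n$, while $\sum_j|E\hat\phi^{\rm B}_j-E\hat\phi^{\rm LS}_j|=o(p/n)$.

*Proof.* In (14), replace $\alpha_{m-1}$ and $\alpha_p$ by $\alpha_\infty$, and $\sigma_{m-1}$ by $\sigma$. Absolutely convergent Fourier series form a Banach algebra, so this changes $\Gamma b$ by $o(p)$ in $\ell^1$.

The first part of each summand becomes $\oint\zeta^jf\,\overline{\alpha_\infty}$, which is zero for $j\ge1$ by the normal equations. The second parts sum to $\sum_{m=1}^pG_{2m-j}$, where the $G_k$ are the Fourier coefficients of $G=\sigma^{-2}f^2\alpha_\infty^3$. This sum differs by at most $\sum_{|k|\ge j}|G_k|$ from

$$\sum_{k\equiv j\ ({\rm mod}\ 2)}G_k=\tfrac12\{f(0)\alpha_\infty(1)+(-1)^jf(\pi)\alpha_\infty(-1)\}.$$

Hence $\Gamma b$ is within $o(p)$ in $\ell^1$ of the vector with coordinates

$$-\delta f(0)\alpha_\infty(1)-\tfrac12\{f(0)\alpha_\infty(1)+(-1)^jf(\pi)\alpha_\infty(-1)\}.$$

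So is $\Gamma\beta$, because $\sum_h\min(|h|,p)|\gamma_h|=o(p)$. By (19), $\Gamma^{-1}$ is bounded on $\ell^1$ uniformly in $p$, so $\sum_j|b_j-\beta_j|=o(p)$.

The first assertion now follows from (15) and $\tau_n=o(n)$. The second follows because $\alpha_\infty(\pm1)>0$, so that $\beta_j$ is a fixed negative number for all even $j$. ∎

The last theorem shows that the remainder $p^2/n^2$ cannot be reduced for both estimators, whatever common approximation is used in place of $b/n$.

**Theorem 6.** Let $x_t$ be Gaussian white noise with known mean, and assume (1). Then

$$\sum_{j=1}^p\Big|E\hat\phi_j^{\rm B}-E\hat\phi_j^{\rm LS}-\frac{p-j}{n^2}\,1\{j\text{ even}\}\Big|\le C\,\frac{p^3}{n^3}.$$

In particular,

$$\sum_{j=1}^p|E\hat\phi_j^{\rm B}-E\hat\phi_j^{\rm LS}|=\frac{\lfloor(p-1)^2/4\rfloor}{n^2}+O(p^3/n^3).$$

*Proof.* By (11) with $k=2$, it suffices to compare $E\Pi_r(y)$ for $r\le4$. The linear terms have mean zero.

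Let $r=3$ or $4$. By the Gaussian moment formula, $E(y_{a_1}\cdots y_{a_r})$ is a sum over pairings, each of which arranges the factors in cycles of length at least two. A cycle of length $k$ contributes zero unless a signed sum of its lags, with signs determined by the pairing, vanishes. If that sum vanishes, the cycle has $n-O(p)$ possible positions in time and contributes $n^{1-k}\{1+O(p/n)\}$. All contributions are nonnegative, so

$$E(y_{a_1}\cdots y_{a_r})=M_r(\ell(a_1),\dots,\ell(a_r))\{1+O(p/n)\}.$$

By Theorem 1 and the Lemma, replacing these moments by $M_r$ changes $E\Pi_r(y)$ by $O(p^3/n^3)$ in $\ell^1$. Since $M_r$ is a symmetric function of the lags, the resulting vector depends only on the polynomial $t\mapsto\Pi_r(y[t])$. By (20), it is the same for the two estimators.

It remains to compare the quadratic terms. Put $\rho_i=y_{i,0,i}$. Expansion of (13) gives

$$\Pi_2^{\rm B}(y)_j=\sum_{i=1}^{j-1}\rho_i(\rho_{j-i}-y_{j,i,j}-y_{j,0,j-i})-\tfrac12\rho_j(y_{j,0,0}+y_{j,j,j})-\sum_{l=j+1}^p\rho_l\rho_{l-j},$$

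and the normal equations give

$$\Pi_2^{\rm LS}(y)_j=-\sum_{i=1}^py_{p,j,i}\,y_{p,i,0}.$$

Coordinates of $y$ with different lags are uncorrelated. Both expectations therefore vanish for odd $j$. For even $j$, only the summand $i=j/2$ contributes.

The variables $y_{j,i,j}$ and $y_{j,0,i}$ average subsets of the $n-i$ orthonormal products averaged by $\rho_i$. Each thus has covariance $1/(n-i)$ with $\rho_i$, and $E\Pi_2^{\rm B}(y)_j=-1/(n-i)$. The variables $y_{p,j,i}$ and $y_{p,i,0}$ share $n-p-i$ products, so $E\Pi_2^{\rm LS}(y)_j=-(n-p-i)/(n-p)^2$. The difference is

$$\frac{n-p-i}{(n-p)^2}-\frac1{n-i}=\frac{p-2i}{n^2}+O(p^2/n^3).$$

Summing over $j=2i\le p$ completes the proof. ∎

## 5. CONCLUDING REMARKS

The agreement between the Burg and least squares biases persists for the long autoregressions used in spectral estimation. Because (15) is an $\ell^1$ bound, it also gives the bias of the fitted filter $1-\sum_j\hat\phi_je^{ij\lambda}$ uniformly in frequency. The constants depend only on $K$, so the process may change with $n$. For example, (15) has remainder $O(p^2/n^2)$ for the seasonal model $x_t=\vartheta x_{t-p}+e_t$ with $|\vartheta|<1$ fixed and the period $p$ increasing.

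Under Condition B, the remainder in (16) is $o(1/n)$ for every coefficient when $p=o(\sqrt n)$, and in general for those coefficients with $jn/p^2\to\infty$. We have not determined whether this holds at the lowest lags for larger $p$, or whether the logarithm in (1) can be removed. The results do not cover sequences of models approaching the boundary of the stationary region, for which $K$ is unbounded.
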